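\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\par\medskip\noindent}
\numberwithin{equation}{section}
\begin{document}

\title{Fine Structure of the Spectral Density of Scale Free Networks with Two Species of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectrum of the bipartite static model of scale free networks is analysed rigorously, with the size sent to infinity before the mean degree $p$. Nagao's replica calculation predicts that the Laplacian density is a sum of two power laws, each starting at a threshold. Away from the thresholds, the density at unit resolution is proved to converge to these power laws multiplied by periodic measures, whose Fourier coefficients are all determined. Above both thresholds each periodic factor is a continuous non-constant function. Between them the spectrum splits into bands of width $p^{-1/2}$, shaped as the free convolution of a Gaussian and a semicircle law. No such modulation occurs in the bulk of the adjacency spectrum, where the predicted density and its $1/p$ correction are established on windows exponentially small in $p$.
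\end{abstract}

\newpage

\section{Introduction}

Many biological and social networks have degree distributions with power law tails~\cite{AB}. The static model of Goh, Kahng and Kim produces such tails with independent edges~\cite{GKK}. Dorogovtsev et al.\ argued that a power law for the degrees leads to a power law for the adjacency eigenvalues~\cite{DGMS}. For the static model with large mean degree, Rodgers et al.\ recovered this law by the replica method~\cite{RAKK}, and Kim and Kahng treated Laplacian matrices~\cite{KK}.

Nagao extended the calculation to networks with two species of nodes~\cite{N}. His model has two exponents $\alpha,\beta\in(0,1)$, a ratio $c$ of the species sizes and a mean degree parameter $p$. For $p\to\infty$ he obtained the Laplacian density
\begin{equation}\label{NL}
\rho(\mu)\sim
\frac{c\{p(1-\alpha)\}^{1/\alpha}}{(1+c)\alpha\,\mu^{1+1/\alpha}}H\{\mu-p(1-\alpha)\}
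+\frac{\{pc(1-\beta)\}^{1/\beta}}{(1+c)\beta\,\mu^{1+1/\beta}}H\{\mu-pc(1-\beta)\}
\end{equation}
for $\mu$ of order $p$, where $H$ is the step function. For the adjacency matrix, with $E=\mu/\sqrt p$ large, he obtained
\begin{equation}\label{NA}
\sqrt p\,\rho(\mu)\sim\frac{2}{1+c}\left\{
\frac{c(1-\alpha)^{1/\alpha}}{\alpha E^{1+2/\alpha}}
+\frac{\{c(1-\beta)\}^{1/\beta}}{\beta E^{1+2/\beta}}\right\}.
\end{equation}
The derivation is not rigorous, and it leaves open the resolution at which these formulas hold.

Several related questions have been settled. At fixed mean degree, the limiting spectrum is characterised by a recursion on a random tree~\cite{BL,AHM}. For diverging degrees, global laws are known for inhomogeneous graphs~\cite{CHHS} and for centred Laplacians with Pareto weights~\cite{HM}. The spectral edge of graphs with heavy tailed degrees is studied in~\cite{CLV,BK}. For homogeneous Laplacians the limit is the free convolution of a Gaussian and a semicircle law~\cite{F,BDJ}, and corrections for finite mean degree are calculated in~\cite{AE}. A cavity analysis of highly connected heterogeneous Laplacians is given in~\cite{STSM}. As far as we know, none of these works detects an effect of the integer values of the degrees that survives at large mean degree.

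In this paper we show that there is such an effect at leading order, and we compute it. Away from its two thresholds, (\ref{NL}) is proved on windows of diverging length, however slow the divergence. On bounded windows each of its terms must be multiplied by a non-constant periodic measure. The mechanism is simple. A node with degree of order $p$ has only $O(1)$ neighbours of nearly the same degree, so its level is broadened by only $O(1)$, which does not wash out the integers. Between the thresholds it typically has no such neighbour, and narrow bands appear. For the adjacency matrix, in contrast, we prove a smooth law in the bulk down to exponentially small windows. We also find its $1/p$ correction, a calculation proposed in~\cite[\S 4]{N}, and prove (\ref{NA}) with an error term.

The model and its local limit are described in \S 2. The results for the Laplacian are stated in \S 3 and those for the adjacency matrix in \S 4. The proofs are given in Appendices A, B and C.

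\section{Bipartite Scale Free Networks}

Take $N$ nodes of species A and $M$ nodes of species B, with $c=N/M\ge1$ fixed. Let $P_j\propto j^{-\alpha}$ ($1\le j\le N$) and $Q_k\propto k^{-\beta}$ ($1\le k\le M$) be probability vectors, where $0<\alpha,\beta<1$. Node $j$ of species A and node $k$ of species B are joined, independently of all other pairs, with probability
\begin{equation}
f_{jk}=1-\e^{-pNP_jQ_k}.
\end{equation}
There are no other edges. We write ${\cal A}$ for the adjacency matrix and ${\cal L}$ for the Laplacian, which is the diagonal matrix of degrees minus ${\cal A}$.

Throughout, $X$ denotes one species, $Y$ the other, and brackets denote expectations. Put
\begin{equation}
\begin{aligned}
u_A&=1-\alpha, & \theta_A&=1/\alpha-1, & \omega_A&=c/(1+c),\\
u_B&=c(1-\beta),\quad & \theta_B&=1/\beta-1,\quad & \omega_B&=1/(1+c).
\end{aligned}
\end{equation}
Let $W_X$ and $\hat W_X$ be random weights with the densities
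\begin{equation}
f_X(v)=\frac{(\theta_X+1)u_X^{\theta_X+1}}{v^{\theta_X+2}}H(v-u_X),\qquad
\hat f_X(v)=\frac{\theta_Xu_X^{\theta_X}}{v^{\theta_X+1}}H(v-u_X).
\end{equation}
Then $\av{W_A}=1$, $\av{W_B}=c$ and $\hat f_X(v)=vf_X(v)/\av{W_X}$. The right hand side of (\ref{NL}) equals $p^{-1}\sum_X\omega_Xf_X(\mu/p)$.

Consider the following random tree. With probability $\omega_X$ the root has species $X$, and its weight is then distributed as $W_X$. A node of species $X$ and weight $w$ has a Poisson number of children with mean $pw$. The children have species $Y$ and independent weights distributed as $\hat W_Y$.

We use two known facts. First, an inhomogeneous random graph with an irreducible graphical kernel converges locally in probability to the associated Poisson branching process (\cite{BJR}, \cite[Chapter 3]{vdH}). Here $Nf_{jk}\to pu_Au_Bx^{-\alpha}y^{-\beta}$ when $j/N\to x>0$ and $k/M\to y>0$. Also $N^{-1}\sum f_{jk}\to p$, by Fatou's lemma and $f_{jk}\le pNP_jQ_k$. Hence the kernel is graphical, it is clearly irreducible, and the limit is the above tree. Second, on a local limit of finite graphs, ${\cal A}$ and ${\cal L}$ are almost surely essentially self-adjoint, and the empirical eigenvalue distributions converge weakly to the averaged spectral measures at the root~\cite[Lemma 3.1 and Theorem 3.2]{B}.

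We denote these $N\to\infty$ limits by $\rho_{\cal A}$ and $\rho_{\cal L}$. They depend on $p$. They have atoms, because the tree can be finite, so statements about their densities have to be made on windows.

For $J={\cal A}$ or ${\cal L}$ and $\im z>0$, let $G_X(z)$ be the diagonal element of $(z-J)^{-1}$ at a root of species $X$. Then
\begin{equation}\label{stieltjes}
\int\frac{\rho_J(\dd\mu)}{z-\mu}=\sum_X\omega_X\av{G_X(z)}.
\end{equation}
Let $\gamma_X(z)$ be the corresponding element at a non-root node, with $J$ restricted to that node and its descendants. For the Laplacian, the Schur complement formula gives the identities in law (cf.~\cite{BL})
\begin{equation}\label{cavity}
G_X=\Big\{z-\sum_{i=1}^{L}(1+\gamma_{Y,i})\Big\}^{-1},\qquad
\gamma_X=\Big\{z-1-\sum_{i=1}^{\hat L}(1+\gamma_{Y,i})\Big\}^{-1}.
\end{equation}
Here $L$ and $\hat L$ are Poisson with random means $pW_X$ and $p\hat W_X$, and the $\gamma_{Y,i}$ are copies of $\gamma_Y$, independent of each other and of $L,\hat L$. For the adjacency matrix the terms $1$ inside the braces are omitted. Each $G_X$ and $\gamma_X$ is the Stieltjes transform of a random probability measure. In particular, it has negative imaginary part and modulus at most $1/\im z$.

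\section{Spectral Density of the Laplacian Matrix}

Fix $u>0$ with $u\ne u_A,u_B$. We study the spectrum near $\mu=pu$. Define
\begin{equation}
b_X=u\hat f_Y(u),\qquad
h_X(u)=u\ {\rm P.V.}\!\int\frac{\hat f_Y(v)}{u-v}\,\dd v,\qquad
a_X=\e^{-2\pi^2b_X-2\pi ih_X(u)},
\end{equation}
and, with the Bessel function $J_1$,
\begin{equation}
T_{kl}=2\pi\sqrt{k/l}\;J_1\big(4\pi\sqrt{kl}\big),\qquad k,l\ge1.
\end{equation}
Consider the equations
\begin{equation}\label{main}
x_k^X=(a_Xq)^k\exp\Big(-b_X\sum_{l=1}^\infty T_{kl}\,x_l^Y\Big),\qquad k\ge1,\quad X=A,B.
\end{equation}
They have a unique solution in formal power series $x_k^X=O(q^k)$, since the coefficient of $q^j$ on the right involves only coefficients of lower order. Define the numbers $\hat\Pi_X(j)$ by $\sum_kx_k^X=\sum_{j\ge1}\hat\Pi_X(j)q^j$. Each is obtained in finitely many steps. For instance,
\begin{equation}\label{first}
\hat\Pi_X(1)=a_X,\qquad \hat\Pi_X(2)=a_X^2-2\pi J_1(4\pi)\,b_Xa_Xa_Y.
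\end{equation}

\begin{theorem}\label{T1}
Let $u>0$ and $u\ne u_A,u_B$. There are positive measures $\Pi_A,\Pi_B$ on the real line, of period one and of unit mass per period, such that
\[
\int_{[0,1)}\e^{-2\pi ijy}\,\Pi_X(\dd y)=\hat\Pi_X(j),\qquad j\ge1.
\]
If $n=n(p)$ are integers with $n/p\to u$, then for every continuous function $\varphi$ with compact support
\begin{equation}\label{limit}
\lim_{p\to\infty}p\int\varphi(\mu-n)\,\rho_{\cal L}(\dd\mu)
=\sum_X\omega_Xf_X(u)\int\varphi(y)\,\Pi_X(\dd y).
\end{equation}
\end{theorem}

The proof is given in Appendix A. Integral equations with the kernel $J_1$ are familiar for sparse matrices~\cite{RB,BR,KSV}. The new point is that, in this limit, they close on the discrete set of frequencies $2\pi k$ and become triangular.

Formula (\ref{NL}) is the average of (\ref{limit}) over a period. Indeed, the integer translates of $\varphi(y)=\max(1-|y|,0)$ sum to one, so that $\int\varphi\,\dd\Pi_X=1$. Bound the indicator of an interval above and below by sums of such translates. Since (\ref{limit}) holds for every admissible sequence $n(p)$, we obtain
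\begin{equation}
\frac{p\,\rho_{\cal L}(I_p)}{|I_p|}\to\sum_X\omega_Xf_X(u)
\end{equation}
for all intervals $I_p$ with endpoints $pu+o(p)$ and $|I_p|\to\infty$. The next two theorems, proved in Appendix B, show that the last condition cannot be dropped.

\begin{theorem}\label{T2}
Let $u>\max(u_A,u_B)$. Then $\Pi_X$ has a non-constant H\"older continuous density. This density is at most $\coth(\pi b_X/6)$, and it is real analytic except possibly at finitely many points per period. The density of $\sum_X\omega_Xf_X(u)\Pi_X$ is also non-constant, except possibly for $u$ in a bounded discrete subset of $(\max(u_A,u_B),\infty)$.
\end{theorem}

The modulation need not be small. For $\alpha=\beta=1/2$ one finds $b_X=u_Y/u$ and $h_X=1+b_X\ln(u/u_Y-1)$. Take $c=5$, as in the numerical example of~\cite{N}, and $u=10$. Then (\ref{first}) shows that the first harmonic of the limiting density has an amplitude of about $0.62$ times the value (\ref{NL}).

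Between the thresholds, say for $u_X<u<u_Y$, we have $f_Y(u)=b_X=0$. Then (\ref{main}) gives $\hat\Pi_X(j)=\e^{-2\pi ijh_X(u)}$, so $\Pi_X$ consists of unit atoms at the points $h_X(u)+\mathbb Z$. These atoms are resolved on the scale $p^{-1/2}$.

\begin{theorem}\label{T3}
Let $u_X<u<u_Y$, and let $\nu$ be the free additive convolution of the centred Gaussian law of variance $s_1^2$ and the centred semicircle law of variance $s_2^2$, where
\begin{equation}
s_1^2=u\,{\rm Var}\Big(\frac1{u-\hat W_Y}\Big),\qquad
s_2^2=u\hat f_X(u)\av{\frac{\hat W_Y}{(u-\hat W_Y)^2}}.
\end{equation}
Then, for $n$ and $\varphi$ as in Theorem \ref{T1},
\begin{equation}
\lim_{p\to\infty}p\int\varphi\big(\sqrt p\,\{\mu-n-h_X(n/p)\}\big)\,\rho_{\cal L}(\dd\mu)
=\omega_Xf_X(u)\int\varphi\,\dd\nu.
\end{equation}
\end{theorem}

Thus each single band has the type of law that describes the entire spectrum of a homogeneous Laplacian~\cite{F,BDJ}. The two threshold points themselves are not treated here.

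\section{Spectral Density of the Adjacency Matrix}

In our notation, the large $p$ equations of~\cite[Appendix C]{N} are
\begin{equation}\label{t}
t_X=\av{\frac1{z-\hat W_Xt_Y}},\qquad X=A,B.
\end{equation}
We define the bulk ${\cal B}$ as the set of $E>0$ such that, at $z=E$, there is a solution with $\im t_A<0$ and $\im t_B<0$. Negative $E$ need not be considered, since $\rho_{\cal A}$ is symmetric. With $\chi_X=\langle(z-\hat W_Xt_Y)^{-2}\rangle$, put
\begin{equation}\label{rho01}
\rho_0(E)=-\frac{2\omega_A}{\pi E}\im(t_At_B),\qquad
\rho_1(E)=\frac{\omega_A}{2\pi}\frac{\dd}{\dd E}\im(\chi_A\chi_B).
\end{equation}

\begin{theorem}\label{T4}
The set ${\cal B}$ is open and contains all sufficiently large $E$. On ${\cal B}$ the above solution is unique and real analytic. For every compact interval $K\subset{\cal B}$ there are $\kappa,C,p_0>0$ such that
\begin{equation}\label{local}
\left|\rho_{\cal A}(\sqrt p\,I)-\int_I\Big\{\rho_0(E)+\frac{\rho_1(E)}p\Big\}\dd E\right|\le\frac{C|I|}{p^2}
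\end{equation}
for all $p\ge p_0$ and all intervals $I\subset K$ with $|I|\ge\e^{-\kappa p}$. Moreover, with $\theta_*=\min(1,\theta_A,\theta_B)$,
\begin{equation}\label{tail}
\rho_0(E)=\big\{1+O(E^{-2\theta_*}\ln E)\big\}\,2\omega_A\sum_X\frac{\theta_Xu_X^{\theta_X}}{E^{3+2\theta_X}},\qquad E\to\infty.
\end{equation}
\end{theorem}

The main term of (\ref{tail}) is exactly (\ref{NA}). The proof is in Appendix C. For a single species, $1/p$ corrections were calculated within the effective medium approximation in~\cite{NR}, and through moments in~\cite{EM}. The stability of the tree recursion at large degree is also the basis of~\cite{ArB}, and the continuity argument in $\im z$ is the usual one for local laws~\cite{ESY}.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we prove Theorem \ref{T1}. Put $z=n+\zeta$, with $\zeta$ fixed and $\eta=\im\zeta>0$.

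We treat $G_X$ and $\gamma_X$ together, by setting $(f,\delta)=(f_X,0)$ for the former and $(f,\delta)=(\hat f_X,1)$ for the latter. Let $W$ have the density $f$, let $D-\delta$ be Poisson with random mean $pW$, and put $r_m=p\,{\rm Prob}(D=m)$. Let $S_m=S_m^X=\sum_{i\le m}\gamma_{Y,i}(z)$, independently of $D$. By (\ref{cavity}), the variable under consideration has the law of $1/(z-D-S_{D-\delta})$. We write $w_m=z-m$ and ${\cal H}f={\rm P.V.}\int f(v)(u-v)^{-1}\dd v$.

\step{Step 1. The degree distribution}
We have $r_{m+\delta}=\av{f(\Gamma_{m+1}/p)}$, where $\Gamma_m$ is the sum of the first $m$ terms of a sequence of independent standard exponential variables. Hence
\begin{equation}
0\le r_m\le\sup f,\qquad\sum_mr_m=p,\qquad r_m\to f(v)\ \text{ if }\ m/p\to v\ne u_X.
\end{equation}
Choose $\varepsilon\in(0,u/3)$ so that $f$ is Lipschitz on $[u-3\varepsilon,u+3\varepsilon]$. For $|m-n|\le\varepsilon p+2$, Chebyshev's inequality shows that $\Gamma_m/p$ lies in this interval with probability $1-O(1/p)$. Therefore $|r_{m+1}-r_m|\le C/p$ for $|m-n|\le\varepsilon p$. Now write
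\[
\sum_m\frac{r_m}{w_m}=r_n\sum_{|m-n|\le\varepsilon p}\frac1{w_m}
+\sum_{|m-n|\le\varepsilon p}\frac{r_m-r_n}{w_m}+\sum_{|m-n|>\varepsilon p}\frac{r_m}{w_m}.
\]
The first term tends to $f(u)\pi\cot\pi\zeta$. The second is a Riemann sum with terms $O(1/p)$, and tends to $\int_{|v-u|\le\varepsilon}\{f(v)-f(u)\}(u-v)^{-1}\dd v$. The third tends to $\int_{|v-u|>\varepsilon}f(v)(u-v)^{-1}\dd v$, since $D/p\to W$ in law. Thus
\begin{equation}\label{cot}
\sum_m\frac{r_m}{w_m}\to{\cal H}f+f(u)\,\pi\cot\pi\zeta.
\end{equation}

\step{Step 2. Moment bounds}
We show that there is $\eta_0\ge2$ such that, for each fixed $\zeta$ with $\eta\ge\eta_0$,
\begin{equation}\label{apriori}
\av{|\gamma_X|^2}=O(1/p),\qquad\av{\gamma_X}=O(1/p),\qquad X=A,B.
\end{equation}
In this step $C$ is independent of $\zeta$, while $p$ is large depending on $\zeta$.

If $\eta\ge2$, then $|\gamma_{Y,i}|\le1/2$. Hence $\re(m+S_{m-\delta})$ increases by at least $1/2$ when $m$ increases by one. As $\im(w_m-S_{m-\delta})\ge\eta$, every realisation satisfies
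\begin{equation}\label{renewal}
\sum_m\frac{r_m}{|w_m-S_{m-\delta}|^2}\le2\sup f\sum_{j\ge0}\frac1{(j/2)^2+\eta^2}\le\frac C\eta.
\end{equation}
Averaging gives the first bound in (\ref{apriori}).

Let ${\cal M}=\max_Xp|\av{\gamma_X}|$, which is finite. By independence,
\begin{equation}\label{Sm}
\av{|S_m|^2}\le Cm/p+{\cal M}^2m^2/p^2.
\end{equation}
For $m\le2n$ this is at most $C(1+{\cal M}^2)$. For $m>2n$ we have $|w_m|\ge m/3$, so that $\av{|S_{m-\delta}|^2}/|w_m|^2\le C(1+{\cal M}^2)/p^2$. Consequently, for $p\ge\eta$,
\[
\sum_mr_m\frac{\av{|S_{m-\delta}|^2}}{|w_m|^2}\le\frac{C(1+{\cal M}^2)}\eta.
\]
Together with (\ref{renewal}) and the Cauchy--Schwarz inequality, this yields
\[
\Big|p\av{\gamma_X}-\sum_m\frac{r_m}{w_m}\Big|
\le\sum_mr_m\av{\frac{|S_{m-1}|}{|w_m||w_m-S_{m-1}|}}\le\frac{C(1+{\cal M})}\eta.
\]
For $\eta\ge2C$ the term containing ${\cal M}$ can be absorbed, and (\ref{cot}) shows that ${\cal M}$ is bounded. This proves (\ref{apriori}).

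\step{Step 3. Periodisation}
Let $\eta\ge\eta_0$. Let $\psi(w)$ be either $\psi_0(w)=1/w$, with $\lambda=1$, or $\psi_k(w)=1-\e^{-2\pi ik/w}$ for a fixed $k\ge1$, with $\lambda=2\pi ik$. Define $\psi^\sharp(w)=\lim_{R\to\infty}\sum_{|j|\le R}\psi(w-j)$. We claim that
\begin{equation}\label{period}
p\av{\psi(z-D-S_{D-\delta})}=\lambda{\cal H}f+f(u)\av{\psi^\sharp(\zeta-S_n)}+o(1).
\end{equation}

On $\im w\ge2$ the function $\psi$ is Lipschitz and $\psi(w)-\lambda/w=O(|w|^{-2})$. If also $\im S\le0$, then $|w|/|w-S|\le1+|S|/2$, and therefore
\begin{equation}\label{dom}
|\psi(w-S)-\lambda/w|\le C(1+|S|^2)/|w|^2.
\end{equation}
Compare the two sums
\[
\sum_mr_m\av{\psi(w_m-S_{m-\delta})-\frac\lambda{w_m}},\qquad
f(u)\sum_{j\in\mathbb Z}\av{\psi(\zeta-j-S_n)-\frac\lambda{\zeta-j}}.
\]
By (\ref{Sm}) and (\ref{dom}), the terms with $m>2n$ contribute $O(1/p)$ to the first. With $m=n+j$, all remaining terms of both sums are $O(1/(1+j^2))$, uniformly in $p$. For fixed $j$ we have $r_{n+j}\to f(u)$, and $S_{n+j-\delta}-S_n\to0$ in mean square. The difference of the sums thus tends to zero by dominated convergence. Adding $\lambda$ times (\ref{cot}) gives (\ref{period}).

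For $\im w>0$ and $Q=\e^{2\pi iw}$, we have
\begin{equation}\label{psi0}
\psi_0^\sharp(w)=\pi\cot\pi w=-i\pi\Big(1+2\sum_{l\ge1}Q^l\Big).
\end{equation}
Differentiation gives $\sum_j(w-j)^{-r}=\frac{(-2\pi i)^r}{(r-1)!}\sum_{l\ge1}l^{r-1}Q^l$ for $r\ge2$. Expanding the exponential in $\psi_k$, we obtain the absolutely convergent series
\begin{equation}\label{psik}
\psi_k^\sharp(w)=2\pi^2k-\sum_{l\ge1}\frac{Q^l}l\sum_{r\ge1}\frac{(-4\pi^2kl)^r}{r!\,(r-1)!}
=2\pi^2k+\sum_{l\ge1}T_{kl}Q^l.
\end{equation}

\step{Step 4. The closed equations}
Put $q=\e^{2\pi i\zeta}$ and
\begin{equation}
\xi_k^X(\zeta)=\av{\exp\{2\pi ik(\zeta-S_n^X)\}}.
\end{equation}
These functions are holomorphic on the whole upper half plane, and $|\xi_k^X|\le|q|^k$. Note also that $|T_{kl}|\le2\pi\sqrt k$. For $\eta\ge\eta_0$, (\ref{period}) and (\ref{psik}) applied to $\gamma_Y$ give
\[
F_k:=p\av{1-\e^{-2\pi ik\gamma_Y}}
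=2\pi ik\,{\cal H}\hat f_Y+\hat f_Y(u)\Big(2\pi^2k+\sum_lT_{kl}\xi_l^Y\Big)+o(1).
\]
In particular $F_k$ is bounded in $p$. By independence,
\[
\xi_k^X=q^k(1-F_k/p)^n=(a_Xq)^k\exp\Big(-b_X\sum_lT_{kl}\xi_l^Y\Big)+o(1).
\]
By Montel's theorem, every sequence $p\to\infty$ has a subsequence along which all $\xi_k^X$ converge locally uniformly. The limits $x_k^X$ obey $|x_k^X|\le|q|^k$. They satisfy (\ref{main}) for $\eta\ge\eta_0$, and hence for all $\eta>0$ by analytic continuation.

For $|q|\le1/2$ any such limit lies in the convex set $\max_X\|x^X\|_{\ell^1}\le1$. With $b=\max_Xb_X$, the right hand side of (\ref{main}) has on this set a Lipschitz constant at most
\[
\sum_k2\pi b\sqrt k\,|q|^k\e^{2\pi b\sqrt k},
\]
which is less than one for small $|q|$. So for large $\eta$ the limit is unique and depends on $\zeta$ only through $q$. By the identity theorem, the same holds for all $\eta>0$. Therefore $\xi_k^X\to x_k^X$ without passing to subsequences, and $x_k^X$ is holomorphic in $|q|<1$ with a zero of order at least $k$ at the origin. Its Taylor series is the formal solution of (\ref{main}).

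\step{Step 5. The limiting measure}
With $Q=\exp\{2\pi i(\zeta-S_n^X)\}$, the quantity $1+2\sum_k\xi_k^X=\av{(1+Q)/(1-Q)}$ has positive real part. Hence $\re(1+2\sum_kx_k^X)$ is a non-negative harmonic function on $|q|<1$, equal to one at the origin. By Herglotz's theorem it is the Poisson integral of a probability measure on the circle, with Fourier coefficients $\hat\Pi_X(j)$. Let $\Pi_X$ be its periodic extension.

Equations (\ref{period}) and (\ref{psi0}) give
\begin{equation}\label{Glim}
p\av{G_X(n+\zeta)}\to{\cal H}f_X-i\pi f_X(u)\Big(1+2\sum_kx_k^X\Big)
\end{equation}
for $\eta\ge\eta_0$. The functions on the left take values in the lower half plane and thus form a normal family, so (\ref{Glim}) holds for all $\eta>0$. The imaginary part of the limit is $-\pi$ times the half plane Poisson integral of $f_X(u)\Pi_X$. Pointwise convergence of Herglotz functions implies vague convergence of their representing measures. In view of (\ref{stieltjes}), this proves (\ref{limit}).

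\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Theorem \ref{T2} is proved in Steps 1--3 and Theorem \ref{T3} in Steps 4 and 5. We keep the notation of Appendix A.

\step{Step 1. A bound up to the real axis}
We first show that
\begin{equation}\label{lower}
\re\psi_k^\sharp(w)\ge\pi k/3,\qquad\im w>0,\quad k\ge1.
\end{equation}
Put $t=2\pi k$ and $t/(w-j)=y_1-iy_2$, so that $y_2>0$. Then
\[
\re\psi_k(w-j)=(1-\e^{-y_2})+\e^{-y_2}(1-\cos y_1)\ge0.
\]
If $y_1^2+y_2^2\le1$, this is at least $y_2/2+11y_1^2/(24\e)\ge(y_1^2+y_2^2)/6$. For $\im w\le1$, we keep only the terms with $|\re w-j|\ge t$ and find
\[
\re\psi_k^\sharp(w)\ge\frac26\int_{t+1}^\infty\frac{t^2\,\dd y}{y^2+1}\ge\frac{t^2}{3(t+2)}\ge\frac t6.
\]
By (\ref{psik}), the left hand side is harmonic in $|Q|<1$. The minimum principle removes the restriction $\im w\le1$.

Averaging (\ref{lower}) at $w=\zeta-S_n^Y$ and letting $p\to\infty$, we get $\re(2\pi^2k+\sum_lT_{kl}x_l^Y)\ge\pi k/3$. Then (\ref{main}) gives
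\begin{equation}\label{decay}
|x_k^X(q)|\le\e^{-\pi b_Xk/3},\qquad|q|<1.
\end{equation}
For $u>\max(u_A,u_B)$ both $b_X$ are positive. Hence $|1+2\sum_kx_k^X|\le\coth(\pi b_X/6)$, and $\Pi_X$ has a density with this bound.

\step{Step 2. Regularity}
We use the finite dimensional reduction familiar from analytic bifurcation theory~\cite{BT}. Write (\ref{main}) as $x=\Psi(q,x)$ in $\ell^1\oplus\ell^1$. The components of $\Psi$ are bounded by $|a_Xq|^k\exp(2\pi b_X\sqrt k\,\|x\|)$, and $|a_X|<1$. Thus $\Psi$ is holomorphic for all $x$ and for $q$ in a disc of radius greater than one. By Cauchy's estimate the rows of $\partial_x\Psi$ have summable norms, so $\partial_x\Psi$ is compact.

By (\ref{decay}), our solution $x(q)$ is holomorphic in $|q|<1$ and has relatively compact range. The operator $1-\partial_x\Psi(q,x(q))$ is the identity at $q=0$. By the analytic Fredholm theorem it is invertible outside a discrete subset of the unit disc.

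Fix $|q_0|=1$ and a limit point $x_0$ of $x(q)$ as $q\to q_0$. The operator $1-\partial_x\Psi(q_0,x_0)$ is Fredholm of index zero. The Lyapunov--Schmidt reduction therefore identifies the solutions near $(q_0,x_0)$ with an analytic subset of a neighbourhood of a point in $\mathbb C\times\mathbb C^d$, the first coordinate being $q$. Locally such a set is a finite union of irreducible components of pure dimension, and each one dimensional component is parametrised holomorphically by a disc~\cite{Ch}.

Near a solution at which $1-\partial_x\Psi$ is invertible, the whole solution set is a graph over $q$. A component containing such a solution is hence a curve on which $q$ is not constant. On this curve, $x-x_0$ is a convergent series in positive powers of $(q-q_0)^{1/r}$ for some integer $r\ge1$. By continuity, all the points $(q,x(q))$ in a neighbourhood of $(q_0,x_0)$ lie on finitely many such curves. In particular, for suitable $\varepsilon_0,C,r$ and for $q$ near $q_0$,
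\[
\|x(q)-x_0\|<\varepsilon_0\quad\Longrightarrow\quad\|x(q)-x_0\|\le C|q-q_0|^{1/r}.
\]

Take $\varepsilon$ small, with $C\varepsilon^{1/r}<\varepsilon_0/2$. In the convex domain $\{|q|<1,\ |q-q_0|<\varepsilon\}$, the inequality on the left then defines a non-empty, open and closed subset, so it holds throughout. At every point of this domain, $x(q)$ equals one of finitely many holomorphic branches. By the identity theorem it coincides with a single one.

Thus $x(q)$ is a convergent series in $(q-q_0)^{1/r}$ near each boundary point $q_0$. By compactness of the circle, it extends continuously to the closed disc, and its boundary values are H\"older continuous and analytic outside a finite set. The same follows for the density $1+2\re\sum_kx_k^X(\e^{2\pi iy})$ of $\Pi_X$.

\step{Step 3. The density is not constant}
For $\Pi_X$ this follows from $\hat\Pi_X(1)=a_X\ne0$. The first Fourier coefficient of the sum over the species is $\sum_X\omega_Xf_X(u)a_X$. We have
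\[
b_X=\theta_Y(u_Y/u)^{\theta_Y},\qquad
h_X(u)=1+b_X\ {\rm P.V.}\!\int_{u_Y/u}^\infty\frac{s^{-\theta_Y}}{1-s}\,\dd s.
\]
Hence this coefficient is real analytic in $u>\max(u_A,u_B)$. As $u\to\infty$ we have $b_X\to0$, $h_X\to1$ and $a_X\to1$, so it does not vanish for large $u$. Its zeros therefore form a bounded discrete set. This completes the proof of Theorem \ref{T2}.

\step{Step 4. The non-resonant species}
Now let $u_X<u<u_Y$. Put $h=h_X(n/p)$ and $z=n+h+\zeta/\sqrt p$, with $\im\zeta>0$ fixed. Constants may depend on $\zeta$.

Write $\gamma_X(z)=\int(z-\mu)^{-1}\sigma(\dd\mu)$ and $z_0=n+i\eta_0$. Taking imaginary parts in (\ref{apriori}) gives $\av{\int|z_0-\mu|^{-2}\sigma(\dd\mu)}\le C/p$. Moreover $|z-z_0|\le C$, so that $|z_0-\mu|\le C\sqrt p\,|z-\mu|$ for real $\mu$. Using the resolvent identity between $z$ and $z_0$ for the last bound, we obtain
\begin{equation}\label{rough}
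|\gamma_X(z)|\le C\sqrt p,\qquad\av{|\gamma_X(z)|^2}\le C,\qquad|\av{\gamma_X(z)}|\le C/\sqrt p.
\end{equation}

Condition on the weight $w\ge u_Y$ of a node of species $Y$, and indicate this by a subscript. By (\ref{cavity}), $\gamma_Y=1/(Z-\Delta)$ with
\[
Z=n-pw,\qquad\Delta=\sum_{i=1}^{\hat L}(1+\gamma_{X,i})-pw+1-(z-n).
\]
Since $u<u_Y$, $|Z|$ is comparable to $pw$. From (\ref{rough}),
\[
\av\Delta_w=pw\av{\gamma_X}+O(1)=O(\sqrt p\,w),\qquad\av{|\Delta|^2}_w\le Cpw^2.
\]
The sum in $\Delta$ is compound Poisson, with jumps $O(\sqrt p)$ and variance $O(pw)$. Bernstein's inequality for its real and imaginary parts shows that $|\Delta|>|Z|/2$ has probability at most $4\exp(-\sqrt p\,w/C)$. Outside this event $|\gamma_Y|\le2/|Z|$. On it we use $|\Delta\gamma_Y|=|Z\gamma_Y-1|\le Cp^{3/2}w$ and the Cauchy--Schwarz inequality. The identities
\[
\gamma_Y=\frac1Z+\frac{\Delta\gamma_Y}Z=\frac1Z+\frac\Delta{Z^2}+\frac{\Delta^2\gamma_Y}{Z^2}
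\]
then give, uniformly in $w$,
\begin{equation}\label{Y}
\av{|\gamma_Y-1/Z|^2}_w\le Cp^{-3},\qquad
\av{\gamma_Y}_w=\frac1Z+\frac{pw\av{\gamma_X}}{Z^2}+O(p^{-2}).
\end{equation}
In particular $\av{|\gamma_Y|^2}=O(p^{-2})$. The same argument gives $\av{G_Y}=O(1/p)$.

By (\ref{Y}), $p\gamma_Y$ differs from the bounded real variable $1/(u-\hat W_Y)$ by $o(1)$ in mean square. The central limit theorem shows that $\sqrt p\,(S_n-\av{S_n})$ converges in law to $s_1{\cal N}$, where ${\cal N}$ is a standard real Gaussian variable. Since $n\av{1/Z}=h$, (\ref{Y}) also gives
\begin{equation}\label{mean}
\sqrt p\,(\av{S_n}-h)=u\av{\frac{\hat W_Y}{(u-\hat W_Y)^2}}\sqrt p\av{\gamma_X}+o(1).
\end{equation}

\step{Step 5. The shape of a band}
Both $\sqrt p\av{G_X}$ and $\sqrt p\av{\gamma_X}$ have the form
\begin{equation}\label{bandsum}
\frac1{\sqrt p}\sum_mr_m\av{\frac1{z-m-S_{m-\delta}}}.
\end{equation}
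By (\ref{rough}) and (\ref{mean}), $z-m-\av{S_{m-\delta}}=(n-m)(1+\av{\gamma_Y})+O(p^{-1/2})$. For $m\ne n$ and large $p$ its modulus is at least $|m-n|/2$. The variance of $S_{m-\delta}$ is at most $Cm/p^2$, so Chebyshev's inequality gives
\[
\av{\frac1{|z-m-S_{m-\delta}|}}\le\frac4{|m-n|}+\frac{C\sqrt p\,m}{p^2(m-n)^2}.
\]
As $r_m\le C$ and $\sum r_m=p$, the terms $m\ne n$ contribute $O(p^{-1/2}\ln p)$ to (\ref{bandsum}). Since $\sqrt p\,(S_n-S_{n-1})\to0$ in mean square, the term $m=n$ equals $f(u)g_p+o(1)$, where
\[
g_p=\av{\frac1{\zeta-\sqrt p\,(S_n-h)}},\qquad|g_p|\le\frac1{\im\zeta}.
\]

Substitute $\sqrt p\av{\gamma_X}=\hat f_X(u)g_p+o(1)$ into (\ref{mean}). Every limit point $g$ of $g_p$ then satisfies
\begin{equation}
g=\av{\frac1{\zeta-s_1{\cal N}-s_2^2g}},\qquad\im g\le0.
\end{equation}
This is Pastur's equation. Its only solution with $\im g\le0$ is $\int(\zeta-y)^{-1}\nu(\dd y)$~\cite{P,Bi}. By (\ref{stieltjes}),
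\[
\int\frac{p\,\rho_{\cal L}(\dd\mu)}{\zeta-\sqrt p\,(\mu-n-h)}
=\sqrt p\,\{\omega_X\av{G_X}+\omega_Y\av{G_Y}\}\to\omega_Xf_X(u)\int\frac{\nu(\dd y)}{\zeta-y}.
\]
Vague convergence follows as in Appendix A, and Theorem \ref{T3} is proved.

\section*{Appendix C}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

Here we prove Theorem \ref{T4}. For the adjacency matrix, put $g_X=\sqrt p\,\gamma_X(\sqrt p\,z)$ and $\tau_X=\av{g_X}$. Given the weight $w$, the recursion reads
\begin{equation}\label{g}
g_X=\frac1{Z-\Delta},\qquad Z=z-w\tau_Y,\qquad
\Delta=\frac1p\sum_{i=1}^{\hat L}g_{Y,i}-w\tau_Y,
\end{equation}
where $\av\Delta_w=0$ and $\av{|\Delta|^2}_w=w\av{|g_Y|^2}/p$. A root of weight $w$ obeys the same formula.

\step{Step 1. The limiting equations}
If $\im z$ is bounded below by a positive constant, then $g_Y$ is bounded and $\Delta\to0$ in probability. Hence every limit point of $\tau=(\tau_A,\tau_B)$ solves (\ref{t}) with $\im t_X\le0$, and (\ref{t}) makes these inequalities strict.

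For any solution with $\im t_A,\im t_B<0$ and $\im z\ge0$, put
\[
R_X=\frac1{z-\hat W_Xt_Y},\qquad\Lambda_X=\av{\hat W_XR_X^2},\qquad\Lambda^*_X=\av{\hat W_X|R_X|^2}.
\]
The imaginary part of (\ref{t}) is $|\im t_X|=\av{|R_X|^2}\im z+\Lambda^*_X|\im t_Y|$. Therefore $\Lambda^*_A\Lambda^*_B<1$ for $\im z>0$, and $\Lambda^*_A\Lambda^*_B=1$ for real $z$. Two solutions $t,\tilde t$ satisfy $|t_X-\tilde t_X|\le(\Lambda^*_X\tilde\Lambda^*_X)^{1/2}|t_Y-\tilde t_Y|$. This gives uniqueness for $\im z>0$.

For $z\in{\cal B}$ the ratio $z/t_Y$ is not real. The argument of $R_X^2$ is then not constant, so $|\Lambda_X|<\Lambda^*_X$. Thus the Jacobian $1-\Lambda_A\Lambda_B$ of (\ref{t}) is non-zero both on ${\cal B}$ and in the upper half plane. By the implicit function theorem, each solution continues holomorphically to a neighbourhood, and it must agree there with the unique solution for $\im z>0$. Hence ${\cal B}$ is open, and $t(z)$ is unique and holomorphic near it. Also $\tau\to t$ locally uniformly for $\im z>0$.

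\step{Step 2. Approaching the real axis}
Write (\ref{t}) as $t=\Phi(z,t)$. By compactness, there are $d\ge d_1>0$ such that, on $K+i[0,1]$, we have $\im t_X\le-2d$ and
\begin{equation}\label{stable}
|\tau-t|\le d_1\quad\Longrightarrow\quad|\tau-t|\le C|\tau-\Phi(z,\tau)|.
\end{equation}
Put $u_*=\min(u_A,u_B)$, $V=4/(du_*)^2+2$ and $\kappa_0=u_*d^2/(80V)$. Let $\re z\in K$ and $\e^{-\kappa_0p}\le\im z\le1$. Suppose for the moment that
\begin{equation}\label{hyp}
|\tau-t|\le d_1,\qquad\av{|g_A|^2}\le V,\qquad\av{|g_B|^2}\le V.
\end{equation}

The variables $-\im g_{Y,i}$ are non-negative, with mean at least $d$. Their sum $U$ over $i\le\hat L$ thus obeys $\av{\e^{-sU}}_w\le\exp\{pw(-sd+s^2V/2)\}$ for $s\ge0$. Taking $s=d/(2V)$, we see that $U\le pwd/2$ has probability at most $\e^{-pwd^2/(8V)}\le\e^{-10\kappa_0p}$. Outside this event $|g_X|\le2/(dw)$, and on it $|g_X|\le\e^{\kappa_0p}$. For both species, therefore,
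\begin{equation}\label{moments}
\av{|g_X|^k}_w\le\{2/(du_*)\}^k+\e^{-2\kappa_0p},\qquad1\le k\le8.
\end{equation}

For $2\le k\le8$, the $k$th cumulants of $\re\Delta$ and $\im\Delta$ are then $O(wp^{1-k})$, so that $\av{|\Delta|^8}_w\le C(w/p)^4$. We also have $|Z|\ge dw$, $\av{\Delta^2}_w=w\av{g_Y^2}/p$ and $\av{\Delta^3}_w=w\av{g_Y^3}/p^2$. Insert these into
\[
g_X=\sum_{j=0}^3\frac{\Delta^j}{Z^{j+1}}+\frac{\Delta^4g_X}{Z^4}.
\]
The Cauchy--Schwarz inequality bounds the remainder, and also gives $\av{|g_X-1/Z|^2}_w=\av{|\Delta g_X/Z|^2}_w=O(1/p)$. Uniformly in $w$, we find
\begin{equation}\label{expand}
\av{g_X}_w=\frac1Z+\frac{w\av{g_Y^2}}{pZ^3}+O(p^{-2}),\qquad
\av{g_X^2}_w=\frac1{Z^2}+O(p^{-1}).
\end{equation}
Hence $\tau-\Phi(z,\tau)=O(1/p)$, and (\ref{stable}) gives $|\tau-t|\le C/p$.

Together with (\ref{moments}), this shows that for large $p$ the inequalities (\ref{hyp}) are strict whenever they hold. They hold at $\im z=1$ by Step 1, and the quantities involved are continuous in $z$. They therefore hold, along with (\ref{expand}), down to $\im z=\e^{-\kappa_0p}$.

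\step{Step 3. The correction term}
Put $y_X=p(\tau_X-t_X)$ and $\Xi_X=\langle\hat W_XR_X^3\rangle$. Averaging (\ref{expand}) over $\hat W_X$ gives
\begin{equation}\label{y}
y_X=\Lambda_Xy_Y+\chi_Y\Xi_X+O(1/p).
\end{equation}
Let $m(z)$ be the Stieltjes transform of the rescaled measure $\tilde\rho(I)=\rho_{\cal A}(\sqrt p\,I)$. We average (\ref{expand}) over $W_X$, using $vf_X(v)=\av{W_X}\hat f_X(v)$ and $\omega_X\av{W_X}=\omega_A$, to obtain
\[
m(z)=\frac{1+2\omega_At_At_B}z+\frac{\omega_A}p\sum_X\big(\chi_Xy_Y+\chi_Y\av{R_X^3}\big)+O(p^{-2}).
\]
Differentiation in $z$ gives $t_X'=-\chi_X+\Lambda_Xt_Y'$ and $\chi_X'=-2\av{R_X^3}+2\Xi_Xt_Y'$. The first identity and (\ref{y}) yield
\[
\sum_X\chi_Xy_Y=\sum_Xt_Y'(\Lambda_Xy_Y-y_X)=-\sum_Xt_Y'\chi_Y\Xi_X+O(1/p).
\]
With the second identity we arrive at
\begin{equation}\label{m}
m(z)=\frac{1+2\omega_At_At_B}z-\frac{\omega_A}{2p}(\chi_A\chi_B)'+O(p^{-2}),
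\end{equation}
uniformly for $\re z\in K$ and $\e^{-\kappa_0p}\le\im z\le1$.

Set $\eta=\e^{-\kappa_0p}$. Since $m$ is bounded in this region, $\tilde\rho([E-r,E+r])\le Cr$ for $E\in K$ and $r\ge\eta$. Let $I\subset K$ have the endpoints $E_1,E_2$. At a point $v$, the indicator of $I$ differs from its Poisson integral at height $\eta$ by at most $\sum_j\min(1,\eta/|v-E_j|)$. A dyadic decomposition then gives
\[
\tilde\rho(I)=-\frac1\pi\int_I\im m(E+i\eta)\,\dd E+O\big(\eta\ln(1/\eta)\big).
\]
The explicit terms of (\ref{m}) are holomorphic near $K$, so replacing $E+i\eta$ by $E$ changes them by $O(\eta)$. This proves (\ref{local}) with $\kappa=\kappa_0/2$.

\step{Step 4. The tail}
For $\im s<0$, $|s|<1$ and non-integer $\theta>0$,
\begin{equation}\label{series}
F_\theta(s):=\int_1^\infty\frac{\theta v^{-\theta-1}}{1-sv}\,\dd v
=\sum_{j\ge0}\frac{\theta s^j}{\theta-j}-\pi\theta(\cot\pi\theta+i)s^\theta.
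\end{equation}
For $\theta<1$ and $\arg s=-\pi$ this follows from $\int_0^\infty v^{-\theta}(1+v)^{-1}\dd v=\pi/\sin\pi\theta$, and the general case follows by analytic continuation in $s$ and $\theta$. For integer $\theta$, a passage to the limit replaces the term $j=\theta$ and the cotangent term by $-\theta s^\theta\ln s$. These formulas continue $F_\theta$ across the interval $0<s<1$.

At $z=E$, with $v_X=Et_X$, (\ref{t}) becomes $v_X=F_{\theta_X}(u_Xv_Y/E^2)$. Let $\epsilon=E^{-2\theta_*}\ln E$. For large $E$ and $|v-1|\le1/2$,
\[
F_{\theta_X}(u_Xv/E^2)=1+\phi_X(v)-i\pi\theta_X(u_Xv/E^2)^{\theta_X},
\]
where $\phi_X=O(\epsilon)$ is holomorphic, and real for real $v$. By Cauchy's estimate, both non-constant terms have derivatives $O(\epsilon)$ on $|v-1|\le1/4$. The imaginary part of the whole expression is negative for $\im v<0$ by the integral in (\ref{series}), and for real $v$ by the last formula.

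The equations therefore define a contraction of the set $\{|v_X-1|\le1/4,\ \im v_X\le0,\ X=A,B\}$ into itself. Its fixed point has negative imaginary parts, so that $E\in{\cal B}$. It satisfies $v_X=1+O(\epsilon)$ and
\[
\im v_X=-\pi\theta_X(u_X/E^2)^{\theta_X}\{1+O(\epsilon)\}+O(\epsilon|\im v_Y|).
\]
Adding these two relations, and using that $\im v_A$ and $\im v_B$ have the same sign, we obtain
\[
\im(v_Av_B)=-\{1+O(\epsilon)\}\,\pi\sum_X\theta_X(u_X/E^2)^{\theta_X}.
\]
Substitution into (\ref{rho01}) gives (\ref{tail}) and completes the proof of Theorem \ref{T4}.

\end{document}
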